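\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\B}{\mathrm{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ups}{\Upsilon}
\newcommand{\supp}{\operatorname{supp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On standardness: the exact almost sure rate for estimating the standardness constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standardness constant of a probability measure on $\R^d$ describes the least mass of a small ball centred on its support. Cholaquidis, Moreno and Pateiro-L\'opez gave an almost sure rate for its plug-in estimator and left optimality open. We determine the best almost sure rate, with its exact constant, in every dimension. If the normalized least mass at radius $r$ is within $Lr^\alpha$ of its limit, the rate is $(\log n/n)^{\alpha/(2\alpha+d)}$ for $d\le2$ and $(\log\log n/n)^{\alpha/(d(\alpha+1))}$ for $d\ge3$. A bias-corrected plug-in estimator attains the constant. Conversely, for every estimator there is a fixed distribution at which, with probability one, it does no better. A data-driven radius gives the optimal order without knowledge of $\alpha$ or $L$.
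\end{abstract}

\section{Introduction}

How well a set can be recovered from a random sample depends on the parts of the set that the sample visits least. Standardness is the usual way to control those parts. It requires every small ball centred on the support $S$ of the sampling distribution $\nu$ to have probability at least a fixed multiple of its volume. The best multiple enters the choice of smoothing parameters in set estimation \cite{CR} and the construction of confidence sets in topological data analysis \cite{Fasy}, so it is useful to estimate it.

Write $\omega_d$ for the volume of the unit ball of $\R^d$, and $\nu_n$ for the empirical measure of an i.i.d.\ sample $X_1,\dots,X_n$ from $\nu$. Put
\begin{equation}\label{eq:def}
\Ups_r=\inf_{x\in S}\frac{\nu(\B(x,r))}{\omega_dr^d},
\qquad
\hat\Ups_n(r)=\min_{i\le n}\frac{\nu_n(\B(X_i,r))}{\omega_dr^d}.
\end{equation}
When $\Ups_r$ has a positive finite limit $\Ups$ as $r\to0$, this limit is the standardness constant. The main theorem of Cholaquidis, Moreno and Pateiro-L\'opez \cite[Theorem 4.1]{CMP} gives an almost sure rate for $\hat\Ups_n(r_n)-\Ups$. If $|\Ups_r-\Ups|\le Lr^\alpha$, it yields any power of $\log n/n$ with exponent below $\alpha/(2d(d+\alpha))$; see Remark \ref{rem:gamma} for the reading of its bias condition.

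We solve the corresponding optimality problem. There is an explicit sequence $\psi_n(u)$, given in \eqref{eq:psi}, of order
\begin{equation}\label{eq:orders}
\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}}\quad\text{if }d\le2,
\qquad
\Big(\frac{\log\log n}{n}\Big)^{\frac{\alpha}{d(\alpha+1)}}\quad\text{if }d\ge3,
\end{equation}
with the following two properties. For a suitable estimator $T_n$, the quantity $\limsup_n|T_n-\Ups|/\psi_n(\Ups)$ is almost surely at most $1$ for every distribution in this class. For any estimator, it is almost surely at least $1$ for some distribution in the class. For $\alpha=1$ and $d=1,2,3$, the exponents $1/4$, $1/12$, $1/24$ thus become $1/3$, $1/4$, $1/6$.

The two regimes come from two sources of error. Let $N=n\omega_dr^d$. Minimizing over many noisy counts pushes $\hat\Ups_n(r)$ down by about $(\log n/N)^{1/2}$. On the other hand, the sample misses the tip of a sharp corner of $S$ by a distance of about $n^{-1/d}$, which pushes $\hat\Ups_n(r)$ up by about $N^{-1/d}$. The first effect dominates for $d\le2$ and the second for $d\ge3$. Our lower bound shows that no estimator can remove either.

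Section \ref{sec:back} fixes notation and discusses earlier work, and Section \ref{sec:const} describes the model. Section \ref{sec:est} contains the upper bounds, for the plug-in estimator, for its bias-corrected version and for a data-driven radius. The lower bound is in Section \ref{sec:low}, and Section \ref{sec:concl} comments on the scope of the results. Proofs are collected in two appendices.

\section{Background and related work}\label{sec:back}

\subsection{Some notation}

The closed ball with centre $x$ and radius $r$ is $\B(x,r)$, the Euclidean norm is $|\cdot|$, and $\mu$ is Lebesgue measure. The restriction of a measure $\sigma$ to a set $A$ is $\sigma|_A$, and $\|\sigma-\sigma'\|=\sup_A|\sigma(A)-\sigma'(A)|$ is the total variation distance. The law of the i.i.d.\ sequence $X_1,X_2,\dots$ is $\PP_\nu$. An estimator is a sequence of real measurable functions $T_n=T_n(X_1,\dots,X_n)$. Its first few terms play no role and may be defined arbitrarily.

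\subsection{Earlier results on the plug-in estimator}

Fasy et al.\ \cite[Theorem 5]{Fasy} obtained the rate $(\log n/n)^{1/(d+2)}$ in probability. They work on a $d$-dimensional manifold without boundary and assume, among other things, that the normalized mass of a ball has a derivative in the radius that is bounded uniformly in the centre.

Up to normalization, $\hat\Ups_n(r)$ is one plus the minimum degree of a random geometric graph. First-order strong laws for this degree, or for the associated nearest-neighbour radius, are given by Penrose \cite{Pen} for smooth domains and cubes, and by Penrose and Yang \cite{PY} for convex polytopes.

The closest work is \cite{CMP}, which imposes no such geometry. It assumes that $\Ups_r$ converges and that small spheres centred on $S$ have no mass. Its conclusion is $\beta_n|\hat\Ups_n(r_n)-\Ups|\to0$ a.s., under a bias condition and
\begin{equation}\label{eq:old}
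\frac{n\,r_n^{2d^2}}{\beta_n^{2d}\log n}\to\infty .
\end{equation}
We know of no earlier lower bound on the rate in this setting.

\subsection{Origin of the methods}

Comparing a nearly minimizing centre with a nearby sample point is an argument found in \cite{CMP,PY}. Exact constants obtained by hiding a perturbation in one of many cells are familiar from estimation and testing in the supremum norm \cite{Kor,LT}. The selection of the radius follows Lepski \cite{Lep}. The covering of light discs in Lemma \ref{lem:planar} is a crude form of shallow packing \cite{DEG}.

Baire's theorem is used in \cite{FM} and \cite[Lemma 6.1]{CMP} to rule out consistent estimation; here it is applied to rates. That time-uniform guarantees can force an iterated logarithm goes back to Farrell \cite{Far}; see also \cite{DH}. Our final step for $d\ge3$, a change of measure on a sequence of disjoint events, follows the pattern used by Chen and Li \cite{CL} for Farrell's problem.

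\section{The standardness constant}\label{sec:const}

Let $\nu$ be a Borel probability measure with support $S$. Its standardness constant is the supremum of the $\delta$ such that $\nu(\B(x,r))\ge\delta\omega_dr^d$ holds simultaneously for all $x\in S$ once $r$ is small. In other words, it is $\liminf_{r\to0}\Ups_r$. We use the hypothesis of \cite{CMP}:

\medskip
\noindent(H1)\quad The limit $\Ups=\Ups(\nu)=\lim_{r\to0}\Ups_r$ exists and belongs to $(0,\infty)$.
\medskip

\noindent A packing argument shows that $S$ is then compact. We write
\[
m_\nu(r)=\omega_dr^d\,\Ups_r,\qquad \Omega(r)=|\Ups_r-\Ups|,\qquad \bar\Omega(r)=\sup_{0<s\le r}\Omega(s).
\]
The first formula in \eqref{eq:def} also defines $\Ups_r(\sigma)$ for any nonzero finite measure $\sigma$.

\begin{definition}
For $\alpha,L>0$, the class $\cP_{\alpha,L}$ consists of the probability measures that satisfy (H1) and $\Omega(r)\le Lr^\alpha$ for all sufficiently small $r$.
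\end{definition}

Members of this class need not have a density, and their supports need not be regular. The following subclasses are the setting for the category argument.

\begin{lemma}\label{lem:closed}
Fix $0<a<b$ and $r_0>0$. Let $\cP_0$ be the set of absolutely continuous $\nu\in\cP_{\alpha,L}$ with $\Ups(\nu)\in[a,b]$ and $\Omega(r)\le Lr^\alpha$ for all $r<r_0$. Then $\cP_0$ is complete in total variation, and $\Ups$ is continuous on it.
\end{lemma}

\section{Estimation of the standardness constant}\label{sec:est}

We begin with the uncorrected estimator, under (H1) alone.

\begin{theorem}\label{th:plug}
Assume {\rm(H1)}, and let $r_n\to0$ with $nr_n^d/\log n\to\infty$. Put $\eps_n=(3\log n/(n\Ups\omega_d))^{1/d}$, so that $\eps_n=o(r_n)$. There is $C=C(d,\Ups)$ such that, almost surely, for all large $n$,
\[
|\hat\Ups_n(r_n)-\Ups|\le\max\{\Omega(r_n),\Omega(r_n+\eps_n)\}+C\Big(\frac{\log n}{nr_n^d}\Big)^{1/\max(d,2)} .
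\]
In particular $\hat\Ups_n(r_n)\to\Ups$ a.s. Moreover, $\beta_n|\hat\Ups_n(r_n)-\Ups|\to0$ a.s.\ whenever $\beta_n>0$ satisfies
\begin{equation}\label{eq:new}
\beta_n\max\{\Omega(r_n),\Omega(r_n+\eps_n)\}\to0
\quad\text{and}\quad
\frac{n\,r_n^{d}}{\beta_n^{\max(d,2)}\log n}\to\infty .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:gamma}
For $\beta_n\ge1$, the second condition in \eqref{eq:new} is weaker than \eqref{eq:old}. The bias condition in \cite{CMP} is printed as $\beta_n\Omega(r_n^{1+\gamma})\to0$ for some $\gamma>0$, but the proof there uses radii equivalent to $r_n$, as in \eqref{eq:new}. The printed version is not sufficient. The density $1/2+x$ on $[0,1]$ has $\Ups_r=(1+r)/4$, and the choices $r_n=n^{-1/10}$, $\beta_n=n^{1/5}$, $\gamma=2$ satisfy the printed conditions. Yet Lemma \ref{lem:dev}(a) with $t=4\log n$ gives $\beta_n(\hat\Ups_n(r_n)-\Ups)\to\infty$ a.s. We therefore quote the exponents of \cite{CMP} with $\gamma=0$.
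\end{remark}

For smooth supports there is no corner to miss, and the first rate in \eqref{eq:orders} holds in all dimensions. This is the setting of \cite[Proposition 2]{CMP}.

\begin{proposition}\label{prop:smooth}
Let $S$ be compact and $R>0$. Suppose that every point of $S$ lies in a closed ball of radius $R$ contained in $S$, and that every point of $\partial S$ lies on the boundary of an open ball of radius $R$ disjoint from $S$. Let $\nu$ have a density that is positive and $\alpha$-H\"older on $S$, with $0<\alpha\le1$. Then {\rm(H1)} holds and, for $r_n=(\log n/n)^{1/(2\alpha+d)}$, we have $\hat\Ups_n(r_n)-\Ups=O(r_n^\alpha)$ a.s.
\end{proposition}

\subsection{A sharp bias correction}

Fix $\alpha,L>0$ and let $\kappa=\min(d/2,1)$. For $u>0$ and $n\ge3$, define
\[
A_n(u)=
\begin{cases}
\displaystyle\Big(\frac{2d\,u\log n}{(2\alpha+d)\,\omega_d\,n}\Big)^{1/2},& d\le2,\\[3mm]
\displaystyle d\,u\,\Big(\frac{\log\log n}{u\,\omega_d\,n}\Big)^{1/d},& d\ge3,
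\end{cases}
\qquad
h_n(u)=\Big(\frac{\kappa A_n(u)}{2\alpha L}\Big)^{1/(\alpha+\kappa)},
\]
and
\begin{equation}\label{eq:psi}
\psi_n(u)=\min_{r>0}\Big\{Lr^\alpha+\frac{A_n(u)}{2r^\kappa}\Big\}
=\Big(1+\frac\alpha\kappa\Big)L^{\frac{\kappa}{\alpha+\kappa}}\Big(\frac{\kappa A_n(u)}{2\alpha}\Big)^{\frac{\alpha}{\alpha+\kappa}} .
\end{equation}
The minimum is attained at $r=h_n(u)$. Let $\Delta_n(u)=A_n(u)/(2h_n(u)^\kappa)$ be the second summand at that radius.

The unknown value of $u$ is replaced by the pilot estimator $\bar\Ups_n=\hat\Ups_n(n^{-1/(2d)})$, which is strongly consistent by Theorem \ref{th:plug}. For $k\ge3$, let $n_k=\lfloor e^{k/\log k}\rfloor$, and let $\hat u_k$ be $\bar\Ups_{n_k}$ rounded up to a multiple of $1/\log k$. For $n_k\le n<n_{k+1}$, set
\[
\Ups_n^*=
\begin{cases}
\hat\Ups_{n_k}\big(h_{n_k}(\hat u_k)\big)+\Delta_{n_k}(\hat u_k),& d\le2,\\[1mm]
\hat\Ups_{n_k}\big(h_{n_k}(\hat u_k)\big)-\Delta_{n_k}(\hat u_k),& d\ge3.
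\end{cases}
\]

\begin{theorem}\label{th:sharp}
For every $\nu\in\cP_{\alpha,L}$,
\[
\limsup_{n\to\infty}\frac{|\Ups_n^*-\Ups|}{\psi_n(\Ups)}\le1\qquad\text{a.s.}
\]
\end{theorem}

\subsection{A data-driven radius}

The next estimator uses neither $\alpha$ nor $L$. Put
\[
e_n(r)=\Big(\frac{\log n}{n\omega_dr^d}\Big)^{1/2}+\Big(\frac{\log\log n}{n\omega_dr^d}\Big)^{1/d},
\qquad \hat C_n=8d\,(2+\bar\Ups_n),
\]
and $\mathcal R_n=\{2^{-j}:j=0,1,\dots,\ n\omega_d2^{-jd}\ge\log n\}$. Let $\hat r_n$ be the largest $r\in\mathcal R_n$ such that
\begin{equation}\label{eq:lep}
|\hat\Ups_n(r)-\hat\Ups_n(s)|\le4\hat C_ne_n(s)\qquad\text{for all }s\in\mathcal R_n\text{ with }s\le r .
\end{equation}
For $2^k\le n<2^{k+1}$, set $\check\Ups_n=\hat\Ups_{2^k}(\hat r_{2^k})$.

\begin{theorem}\label{th:adapt}
Under {\rm(H1)} there is $C=C(\nu)$ such that, almost surely, for all large $n$,
\[
|\check\Ups_n-\Ups|\le C\inf_{0<r\le1}\{\bar\Omega(r)+e_n(r)\}.
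\]
In particular, for all $\alpha,L>0$ and all $\nu\in\cP_{\alpha,L}$, we have $\check\Ups_n-\Ups=O(\psi_n(\Ups))$ a.s.
\end{theorem}

\begin{remark}
If $\Omega$ vanishes near $0$, the bound is of order $(\log n/n)^{1/2}$ for $d\le2$ and $(\log\log n/n)^{1/d}$ for $d\ge3$. In this case \cite{CMP} gives exponents below $1/(2d)$.
\end{remark}

\section{Non-improvability}\label{sec:low}

In a usual minimax lower bound the unfavourable distribution changes with $n$, so such a bound does not exclude a faster almost sure rate at each fixed distribution. The following theorem does, and it matches Theorem \ref{th:sharp} exactly.

\begin{theorem}\label{th:lower}
Let $d\ge1$, $\alpha,L>0$ and $0<a<b$. For every estimator $(T_n)$ there is an absolutely continuous $\nu\in\cP_{\alpha,L}$, with $\Ups(\nu)\in[a,b]$, such that
\[
\limsup_{n\to\infty}\frac{|T_n-\Ups(\nu)|}{\psi_n(\Ups(\nu))}\ge1\qquad\PP_\nu\text{-a.s.}
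\]
\end{theorem}

The measure $\nu$ satisfies all the distributional assumptions of \cite[Theorem 4.1]{CMP}. In the form used there, Theorems \ref{th:adapt} and \ref{th:lower} give the following.

\begin{corollary}
If $\beta_n\psi_n(1)\to0$, then $\beta_n|\check\Ups_n-\Ups|\to0$ a.s.\ for every $\nu\in\cP_{\alpha,L}$. If $\liminf_n\beta_n\psi_n(1)>0$, no estimator has this property.
\end{corollary}

\section{Concluding remarks}\label{sec:concl}

Theorems \ref{th:sharp} and \ref{th:lower} identify the best almost sure guarantee available on $\cP_{\alpha,L}$. A single radius and an additive correction are enough to reach it, and the sign of the correction changes between dimensions two and three.

The optimality concerns the class as a whole. Smaller classes can allow faster rates, as Proposition \ref{prop:smooth} shows for $d\ge3$, and the correction need not help at a particular distribution. Also, $\Ups_n^*$ depends on $\alpha$ and $L$. For the data-driven estimator we prove the optimal order only, and we do not know whether the exact constant can be attained adaptively.

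\appendix

\section{Proofs of the results in Sections \ref{sec:const} and \ref{sec:est}}

We use the Chernoff and Bernstein inequalities in the following form. If $Y$ is binomial with parameters $n,p$ and $t>0$, then
\begin{equation}\label{eq:bin}
\PP\big(Y<np-\sqrt{2tnp}\big)\le e^{-t},\qquad
\PP\big(Y>np+\sqrt{2tnp}+t/3\big)\le e^{-t}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:closed}]
A Cauchy sequence $(\nu_j)$ in $\cP_0$ converges to an absolutely continuous probability measure $\nu$. Consider any subsequence along which $\Ups(\nu_j)$ has a limit $u\in[a,b]$. Fix $0<\eps<r$ with $r+\eps<r_0$.

The numbers $m_{\nu_j}(\eps)$ are bounded away from $0$. Hence, for large $j$, every point of $\supp\nu_j$ is within $\eps$ of $\supp\nu$, and so $m_\nu(r)\le m_{\nu_j}(r+\eps)+\|\nu_j-\nu\|$. Conversely, a fixed $x\in\supp\nu$ is within $\eps$ of $\supp\nu_j$ for large $j$, and then $\nu(\B(x,r))\ge m_{\nu_j}(r-\eps)-\|\nu_j-\nu\|$.

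Letting $j\to\infty$ and then $\eps\to0$ gives $|\Ups_r(\nu)-u|\le Lr^\alpha$. Thus $\nu\in\cP_0$ and $\Ups(\nu)=u$, which proves both claims.
\end{proof}

\begin{lemma}\label{lem:dev}
Let $r,\eps,t>0$, $N=n\omega_dr^d$ and $q=\Ups_{r+\eps}(1+\eps/r)^d+1/N$.
\begin{itemize}
\item[\rm(a)] With probability at least $1-ne^{-t}$, we have $\hat\Ups_n(r)\ge\Ups_r-\sqrt{2t\Ups_r/N}$.
\item[\rm(b)] With probability at least $1-e^{-t}-e^{-nm_\nu(\eps)}$, we have $\hat\Ups_n(r)\le q+\sqrt{2tq/N}+t/(3N)$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $X_i$, the count $n\nu_n(\B(X_i,r))$ is one plus a binomial variable with parameters $n-1$ and $\nu(\B(X_i,r))\ge m_\nu(r)$. It therefore stochastically dominates a binomial variable with parameters $n$ and $m_\nu(r)$. Now \eqref{eq:bin} and a union bound give (a).

For (b), choose $x\in S$ with $\nu(\B(x,r+\eps))\le m_\nu(r+\eps)+1/n=qN/n$. With probability at least $1-e^{-nm_\nu(\eps)}$, some $X_i$ lies in $\B(x,\eps)$, and then $\B(X_i,r)\subset\B(x,r+\eps)$. Apply \eqref{eq:bin} to the number of points in the latter ball.
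\end{proof}

\begin{proof}[Proof of Theorem \ref{th:plug}]
Apply Lemma \ref{lem:dev} with $r=r_n$, $\eps=\eps_n$ and $t=4\log n$. Since $nm_\nu(\eps_n)\sim3\log n$, the exceptional probabilities are summable. Moreover $\log n/N\to0$ and $q=\Ups_{r_n+\eps_n}+O((\log n/N)^{1/d})$. The Borel--Cantelli lemma gives the stated bound, and the other assertions follow from it.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Let $f$ be the density and $u=\min\{\min_Sf,\frac12\min_{\partial S}f\}$. Below, $r$ is small and the constants do not depend on $r$. Let $x\in S$. If $\B(x,r)\subset S$, this ball has mass at least $u\omega_dr^d$. Otherwise it meets $\partial S$, so $f\ge2u-Cr^\alpha$ on $\B(x,r)\cap S$. By the inner ball condition, this set has volume at least $(\frac12-Cr)\omega_dr^d$. Hence $\Ups_r\ge u-C'r^\alpha$.

Next we find $V_r\subset S$ such that
\begin{equation}\label{eq:Vr}
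\nu(V_r)\ge cr^{d+\alpha},\qquad \nu(\B(x,r))\le(u+Cr^\alpha)\omega_dr^d\quad\text{for }x\in V_r .
\end{equation}
If $u=f(x^*)$ for some $x^*\in S$, take $V_r=S\cap\B(x^*,r)$. Otherwise $u=f(x^*)/2$ with $x^*\in\partial S$. The inner and outer balls at $x^*$ are tangent. Let $e$ be the unit vector pointing to the centre of the inner one, and take
\[
V_r=\{x^*+y+se:\ y\perp e,\ |y|\le r,\ r^{1+\alpha}\le Rs\le2r^{1+\alpha}\}.
\]
This cylinder lies in the inner ball, because $|y|^2+s^2\le2Rs$. For $x\in V_r$, the outer ball forces $\langle z-x^*,e\rangle\ge-Cr^2$ for all $z\in\B(x,r)\cap S$. So $\mu(\B(x,r)\cap S)\le(\frac12+Cr^\alpha)\omega_dr^d$, and \eqref{eq:Vr} follows.

Thus (H1) holds with $\Ups=u$. Since $(\log n/(nr_n^d))^{1/2}=r_n^\alpha$, Lemma \ref{lem:dev}(a) gives the required lower bound on $\hat\Ups_n(r_n)$. The probability that $V_{r_n}$ contains no sample point is at most $\exp(-cr_n^{-\alpha}\log n)$, which is summable. Finally, apply \eqref{eq:bin} conditionally on $X_i$, with $t=4\log n$. Almost surely, for large $n$, every $X_i\in V_{r_n}$ satisfies $\nu_n(\B(X_i,r_n))\le(u+C''r_n^\alpha)\omega_dr_n^d$.
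\end{proof}

For $d\le2$, the union bound in Lemma \ref{lem:dev}(a) loses a constant factor. To recover it we use two known facts.

The first is the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL}, applied to the class $\mathcal A$ of closed balls and differences of two closed balls. There is $C=C(d)$ such that, for every $\nu$ and $n\ge2$, with probability at least $1-1/n$,
\begin{equation}\label{eq:vc}
|\nu_n(A)-\nu(A)|\le C\Big(\sqrt{\frac{\nu(A)\log n}{n}}+\frac{\log n}{n}\Big)\qquad\text{for all }A\in\mathcal A .
\end{equation}

The second is that, among $q$ points in the plane, discs cut out $O(qk^2)$ subsets of size at most $k$, for $k\ge1$. For points in general position, the subsets of size $j$ correspond to cells of the order-$j$ Voronoi diagram, of which there are $O(jq)$ \cite{Lee}; see also \cite{CS}. The bound extends to arbitrary labelled points, with repetitions allowed: enlarge each of the finitely many discs slightly, and then perturb the points. It also covers intervals of the line.

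\begin{lemma}\label{lem:planar}
Let $d\le2$, $0<\beta<1/2$ and $0<\zeta<1$. There is $c>0$ such that the following holds for all large $n$, all $p\in[n^{\beta-1},n^{-\beta}]$ and all $\nu$. With probability at least $1-n^{-c}$, every closed ball $B$ with $\nu(B)\ge p$ satisfies
\[
\nu_n(B)\ge p-(1+\zeta)\sqrt{2p\log(1/p)/n}.
\]
\end{lemma}

\begin{proof}
Let $q=\lceil p^{-1}\log^3n\rceil$, so that $\log q/q\le p/\log^2n$ for large $n$. Fix deterministic points $y_1,\dots,y_q$ whose empirical measure satisfies \eqref{eq:vc} with $q$ in place of $n$. A ball of mass at most $2p$ then contains at most $4\log^3n$ of these points. A member of $\mathcal A$ containing none of them has mass $O(p/\log^2n)$.

Among the balls of mass in $[p,2p]$, choose one representative for each subset of the $y_i$ that they cut out. There are $O(p^{-1}\log^9n)$ representatives. Put $t=(1+\zeta)\log(1/p)$. Outside an event of probability $O(p^\zeta\log^9n)+1/n$, inequality \eqref{eq:vc} holds for the sample and every representative $B_0$ satisfies $(\nu_n-\nu)(B_0)\ge-\sqrt{2t\nu(B_0)/n}$.

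Let $\nu(B)\in[p,2p]$ and let $B_0$ represent $B$. Both $B\setminus B_0$ and $B_0\setminus B$ have mass $O(p/\log^2n)$. By \eqref{eq:vc}, the value of $\nu_n-\nu$ on each is $o(\sqrt{tp/n})$. Therefore, for large $n$,
\[
\nu_n(B)\ge\nu(B)-(1+\zeta)\sqrt{2\nu(B)\log(1/p)/n}.
\]
The right-hand side increases with $\nu(B)$ on $[p,2p]$, which gives the claim for these balls. If $\nu(B)>2p$, then \eqref{eq:vc} gives $\nu_n(B)\ge\nu(B)/2>p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Since $n_{k+1}/n_k\to1$, it suffices to work along $n=n_k$. Note that $\log\log n\sim\log k$. Fix $\zeta\in(0,1)$, and let $\mathcal U_k$ be the set of multiples of $1/\log k$ in $[\Ups/2,2\Ups]$. It has $O(\log k)$ elements. For $u\in\mathcal U_k$ put $h=h_n(u)$ and $N=n\omega_dh^d$. All estimates below are uniform in $u$.

Define $\eps$ by $n\Ups\omega_d\eps^d=(1+\zeta)\log\log n$, so that $\eps/h\to0$. By Lemma \ref{lem:dev}(b) with $t=2\log k$, outside an event of probability at most $k^{-1-\zeta+o(1)}$,
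\begin{equation}\label{eq:up}
\hat\Ups_n(h)-\Ups\le(1+o(1))\big(Lh^\alpha+d\Ups\eps/h\big)+O\big(\sqrt{\log k/N}\big).
\end{equation}

Suppose that $d\le2$. Then $h^\alpha$ is of order $\sqrt{\log n/N}$, so both $\eps/h$ and $\sqrt{\log k/N}$ are $o(h^\alpha)$. Apply Lemma \ref{lem:planar} with $p=m_\nu(h)$, for which $\log(1/p)\sim d\log n/(2\alpha+d)$. Outside a further event of probability $n^{-c}$,
\[
-Lh^\alpha-(1+\zeta)A_n(\Ups)h^{-\kappa}-o(h^\alpha)\le\hat\Ups_n(h)-\Ups\le Lh^\alpha+o(h^\alpha).
\]

Suppose that $d\ge3$. Then $h^\alpha$ is of order $(\log\log n/N)^{1/d}$ and $N$ exceeds a positive power of $n$, so $\sqrt{\log n/N}=o(h^\alpha)$. Also $d\Ups\eps\le(1+\zeta)A_n(\Ups)$. By \eqref{eq:up} and Lemma \ref{lem:dev}(a) with $t=4\log n$, outside a further event of probability $n^{-3}$,
\[
-Lh^\alpha-o(h^\alpha)\le\hat\Ups_n(h)-\Ups\le Lh^\alpha+(1+\zeta)A_n(\Ups)h^{-\kappa}+o(h^\alpha).
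\]

In both cases the exceptional probabilities are summable over $k$ and $u\in\mathcal U_k$. Almost surely $\hat u_k\to\Ups$, so the bounds eventually apply to $u=\hat u_k$. For this choice, $A_n(\Ups)h^{-\kappa}=(2+o(1))\Delta_n(\hat u_k)$. After the correction, the absolute error is at most
\[
Lh^\alpha+(1+2\zeta)\Delta_n(\hat u_k)+o(h^\alpha)\le(1+2\zeta+o(1))\psi_n(\Ups).
\]
Let $\zeta\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
Since $e_{2^k}\le2e_n$ for $2^k\le n<2^{k+1}$, we may take $n=2^k$. Choose $r_1\le1$ with $\bar\Omega(2r_1)\le\Ups/2$. Apply Lemma \ref{lem:dev} to every $r\in\mathcal R_n$ with $r\le r_1$, taking $t=4\log n$ and $n\Ups\omega_d\eps^d=4\log\log n$. There are $O(k)$ such radii, and each has exceptional probability $O(k^{-3})$.

Since $N\ge\log n$, we have $\eps/r\to0$ uniformly. So, for large $n$, $q\le2\Ups$ and $q\le\Ups+\bar\Omega(2r)+2d\Ups\eps/r+1/N$. Furthermore,
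\[
\frac{2d\Ups\eps}{r}\le8d(1+\Ups)\Big(\frac{\log\log n}{N}\Big)^{1/d},
\qquad
\sqrt{\frac{4t\Ups}{N}}+\frac{t}{3N}+\frac1N\le4(1+\Ups)\sqrt{\frac{\log n}{N}} .
\]
Hence almost surely, for large $k$ and all these radii,
\begin{equation}\label{eq:unif}
|\hat\Ups_n(r)-\Ups|\le\bar\Omega(2r)+\hat C_ne_n(r),\qquad \hat C_n\le8d(3+\Ups).
\end{equation}

Let $r^*$ be the largest $r\in\mathcal R_n$ with $r\le r_1$ and $\bar\Omega(2r)\le e_n(r)$. It exists for large $n$, because the smallest element of $\mathcal R_n$ tends to $0$ and has $e_n\ge2^{-d/2}$. By \eqref{eq:unif}, $|\hat\Ups_n(s)-\Ups|\le2\hat C_ne_n(s)$ for all $s\le r^*$ in $\mathcal R_n$. So $r^*$ satisfies \eqref{eq:lep}. Thus $\hat r_n\ge r^*$ and $|\hat\Ups_n(\hat r_n)-\Ups|\le6\hat C_ne_n(r^*)$.

It remains to compare $e_n(r^*)$ with $\bar\Omega(r)+e_n(r)$ for $r\le1$. If $r\le4r^*$, then $e_n(r^*)\le4^de_n(r)$. If $2r^*>r_1$, then $e_n(r^*)\le(2/r_1)^de_n(r)$. In the remaining case, the maximality of $r^*$ gives $\bar\Omega(r)\ge\bar\Omega(4r^*)>e_n(2r^*)\ge2^{-d}e_n(r^*)$. This proves the first assertion. For the second, take $r=h_n(\Ups)$.
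\end{proof}

\section{Proofs of the results in Section \ref{sec:low}}

We use measures with a high constant density on a large ball, except in some well-separated holes. Each hole contains the tip of a cone, and these tips determine $\Ups_r$. The first lemma reduces the computation of $\Ups_r$ to the individual holes, and the second deals with cones.

Fix $r_0>0$ and put $W=\B(0,20r_0)$. A \emph{cell} is a triple $(z,H,\lambda)$, where $\B(z,10H)\subset W$ and $\lambda\ll\mu$ is a locally finite measure. We call $H$ its radius, the open ball with centre $z$ and radius $H$ its \emph{hole}, and $\B(z,10H)$ its \emph{zone}. Take $M>0$ and at most countably many cells $(z_i,H_i,\lambda_i)$ with disjoint zones. Let $U$ be $W$ minus the holes, and define
\begin{equation}\label{eq:sigma}
\sigma(A)=M\mu(A\cap U)+\sum_i\lambda_i\big((A-z_i)\cap\B(0,3H_i)\big).
\end{equation}

\begin{definition}
Let $u>0$ and $l\ge0$. A finite measure of the form \eqref{eq:sigma} has \emph{type} $(u,l)$ if:
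\begin{itemize}
\item[(T1)] $M\ge4^{d+1}u$;
\item[(T2)] $\lambda_i(\B(x,r))\ge(u-lr^\alpha)\omega_dr^d$ for all $i$, all $x\in\supp\lambda_i$ with $|x|\le H_i$, and all $r\le2H_i$;
\item[(T3)] for each $r<r_0$ there are $i$ and $x\in\supp\lambda_i$ with $|x|+r\le H_i$ and $\lambda_i(\B(x,r))\le(u+lr^\alpha)\omega_dr^d$.
\end{itemize}
\end{definition}

If $\sigma$ has type $(u,l)$ and $w>0$, then $\sigma/w$ has type $(u/w,l/w)$.

\begin{lemma}\label{lem:type}
If $\sigma$ has type $(u,l)$, then $|\Ups_r(\sigma)-u|\le lr^\alpha$ for all $r<r_0$.
\end{lemma}

\begin{proof}
The upper bound on $\Ups_r(\sigma)$ follows from (T3). For the lower bound we first show that
\begin{equation}\label{eq:bg}
\mu(\B(x,r)\cap U)\ge2^{-d-2}\omega_dr^d\qquad\text{for }x\in U,\ r<r_0.
\end{equation}
Suppose that $\B(x,r)$ meets a hole with $9H_i\ge2r$. Then $\B(x,r)$ lies in the zone of that hole and meets no other hole. The hole is convex and does not contain $x$, so at least half of $\B(x,r)$ lies in $U$.

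Otherwise, the zones of all holes meeting $\B(x,r)$ lie in $\B(x,31r/9)$. These holes then have total volume at most $(31/90)^d\omega_dr^d\le\frac34\,2^{-d}\omega_dr^d$. Since $\B(x,r)\cap W$ contains a ball of radius $r/2$, \eqref{eq:bg} follows.

Now let $x\in\supp\sigma$. If $x\in U$, use \eqref{eq:bg} and (T1). If $x$ is in hole $i$ and $r\le2H_i$, use (T2). If $x$ is in hole $i$ and $r>2H_i$, then $\B(x,r)\supset\B(x',r/2)$ for some $x'\in U$. By \eqref{eq:bg}, this ball has mass at least $4^{-d-1}M\omega_dr^d\ge u\omega_dr^d$.
\end{proof}

Fix a unit vector $e$ and $\phi\in(0,\pi/3]$. Let
\[
K=\{y:\langle y,e\rangle\ge|y|\cos(\phi/2)\},\qquad K_r=K\cap\B(0,r),\qquad \theta=\mu(K_1)/\omega_d .
\]
The cone $K$ is convex, and any two of its nonzero vectors make an angle of at most $\phi$. For $d=1$ it is a half-line. For $u>0$ and $l\in\R$, let $\Lambda_{u,l}$ be the measure on $K$ with density $\theta^{-1}\big(u+(1+\alpha/d)\,l\,|y|^\alpha\big)_+$. Whenever this density is positive on $K_r$,
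\begin{equation}\label{eq:apex}
\Lambda_{u,l}(\B(0,r))=(u+lr^\alpha)\omega_dr^d .
\end{equation}
Let $\Lambda^\eps_{u,l}$ be the restriction of $\Lambda_{u,l}$ to $\{|y|\ge\eps\}$.

\begin{lemma}\label{lem:cone}
{\rm(a)} Let $l\ge0$ and $(1+\alpha/d)\,l\,(2H)^\alpha\le u/2$. Then, for $x\in K_H$ and $r\le2H$,
\[
\Lambda_{u,-l}(\B(x,r))\ge(u-lr^\alpha)\omega_dr^d .
\]
{\rm(b)} Let $d\ge2$ and $0<\xi<\cos\phi-\sin\phi$. There is $c_0=c_0(d,\xi,\phi)>0$ such that, for all $v,\eps,r>0$, all $l\ge0$ and all $x\in K$ with $|x|\ge\eps$,
\[
\frac{\Lambda^\eps_{v,l}(\B(x,r))}{\omega_dr^d}\ge\min\Big\{(1+c_0)v,\ v+lr^\alpha+\xi dv\frac{\eps}{r}\Big\}.
\]
\end{lemma}

\begin{proof}
(a) Since $\phi\le\pi/3$, the set $K_r$ has diameter $r$. If $|x|\le r$, then $\B(x,r)\supset K_r$, and \eqref{eq:apex} applies. If $|x|>r$, put $x'=x-rx/|x|$. The sets $x+K_r$ and $x'+K_r$ both contain $x$, so they lie in $\B(x,r)$. They are on opposite sides of the hyperplane through $x$ orthogonal to $x$. They also lie in $K_{2H}$, where the density is at least $u/(2\theta)$. Their total mass is therefore at least $u\omega_dr^d$.

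(b) The density $g$ of $\Lambda^\eps_{v,l}$ satisfies $g(y+z)\ge g(y)$ for all $y\in\R^d$ and $z\in K$. So we may assume that $|x|=\eps$. Put $\chi=\cos\phi-\sin\phi$. For $y\in K$ with $|y|\ge\eps$,
\[
|y-x|\le\sqrt{(|y|-\eps\cos\phi)^2+\eps^2\sin^2\phi}\le|y|-\chi\eps .
\]
Hence $\B(x,r)$ contains $\{y\in K:\eps\le|y|\le r+\chi\eps\}$. Choose $D\ge2$ with $(\chi-\xi)dD^{d-1}\ge2^d$. For $r\ge D\eps$, we have
\begin{equation}\label{eq:gain}
(r+\chi\eps)^d\ge r^d+\xi d\eps r^{d-1}+(2\eps)^d ,
\end{equation}
and consequently $(r+\chi\eps)^{d+\alpha}\ge r^{d+\alpha}+\eps^{d+\alpha}$. Together with \eqref{eq:apex}, these inequalities give the second term of the minimum as a lower bound when $r\ge D\eps$.

For $r<D\eps$, consider the convex set $\Gamma=\{y\in K:\langle y,x\rangle\ge\eps^2\}$. It contains $x$ and all $y\in K$ with $|y|\ge2\eps$, and $g\ge v/\theta$ on it. By convexity, $\mu(\Gamma\cap\B(x,r))/r^d$ is nonincreasing in $r$. By \eqref{eq:gain}, its value at $r=D\eps$ is at least $\theta\omega_d(1+\xi d/D)$. So we may take $c_0=\xi d/D$.
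\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{Step 1: reduction to a local statement.}
Let $\cQ$ be the set of probability measures of the form \eqref{eq:sigma} that have a type $(u,l)$ with $a<u<b$ and $l<L$, and for which some ball in $W$ meets no zone. We call such a ball \emph{free}.

For small $r_0$ the set $\cQ$ is nonempty. Indeed, take the single cell $(0,r_0,\Lambda_{u,0})$ with $u\in(a,b)$, and choose $M$ so that the total mass is one. Then $M\to\infty$ as $r_0\to0$, so the measure has type $(u,0)$ by \eqref{eq:apex} and Lemma \ref{lem:cone}(a). Fix such an $r_0$. By Lemmas \ref{lem:type} and \ref{lem:closed}, the total variation closure $\overline\cQ$ is a complete subset of $\cP_0$ on which $\Ups$ is continuous.

Fix an integer $t\ge3$ and put $c=1-1/t$. For $u>0$ and $t\le n\le\infty$, define
\[
G(u,n)=\{|T_j-u|\le c\,\psi_j(u)\text{ for all integers }j\in[t,n]\},
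\qquad
\pi(\nu)=\PP_\nu\big(G(\Ups(\nu),\infty)\big),
\]
and let $F_t=\{\nu\in\overline\cQ:\pi(\nu)\ge1/t\}$. Every $\nu\in\overline\cQ$ for which the conclusion of the theorem fails belongs to some $F_t$.

The set $F_t$ is closed. To see this, let $\nu_j\to\nu$ with $\nu_j\in F_t$, and let $n$ be finite. Then $\limsup_jG(\Ups(\nu_j),n)\subset G(\Ups(\nu),n)$, and $\|\nu_j^{\otimes n}-\nu^{\otimes n}\|\to0$. Fatou's lemma gives $\PP_\nu(G(\Ups(\nu),n))\ge1/t$, and we let $n\to\infty$.

By Baire's theorem, it suffices to show that $F_t$ has empty interior. Suppose instead that it contains a nonempty relatively open set $V\subset\overline\cQ$. Put $\pi_*=\inf_{V\cap\cQ}\pi\ge1/t$, and choose $\nu\in V\cap\cQ$ with
\begin{equation}\label{eq:pistar}
\pi(\nu)<\tfrac32\pi_* .
\end{equation}
Let $(u,l_0)$ be a type of $\nu$ as in the definition of $\cQ$. Choose $\gamma\in(c,1)$ such that $l:=\gamma L>l_0$. By \eqref{eq:psi},
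\begin{equation}\label{eq:env}
2\gamma\psi_n(v)\le2lr^\alpha+\gamma A_n(v)r^{-\kappa}\qquad\text{for all }v,r>0 .
\end{equation}
Below we keep $M$ and the cells of $\nu$, which we call the old cells. New cells are placed in a free ball of $\nu$, always leaving a smaller ball free.

\medskip
\noindent\emph{Step 2: construction for $d\le2$.}
Take $\phi=\pi/3$ and let $n\to\infty$. Put
\[
A=A_n(u),\qquad \delta=2\gamma\psi_n(u),\qquad H=\Big(\frac{\delta}{l-l_0}\Big)^{1/\alpha},\qquad N=\Big\lfloor\frac{H^{-d}}{\log n}\Big\rfloor .
\]
Then $\log N\sim d\log n/(2\alpha+d)$, and $H^{\alpha+d/2}/A$ does not depend on $n$. We can therefore fix an integer $J$, independent of $n$, such that the radii $s_j=jH/J$ satisfy
\[
2l(s_j^\alpha-s_{j-1}^\alpha)\le(\sqrt\gamma-\gamma)AH^{-d/2}\qquad\text{for }1\le j\le J.
\]
By \eqref{eq:env} at $r=s_j$, it follows that $\delta-2ls_{j-1}^\alpha\le\sqrt\gamma As_j^{-d/2}$. Define
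\[
\tau_j=\frac{(\delta-2ls_{j-1}^\alpha)_+}{u-ls_{j-1}^\alpha},\qquad p_j=\Lambda_{u,-l}(\B(0,s_j))\le u\omega_ds_j^d .
\]
For large $n$ we have $0\le\tau_j\le\delta/u$ and
\begin{equation}\label{eq:snr}
np_j\tau_j^2\le(\gamma+o(1))\frac{n\omega_dA^2}{u}=(2\gamma+o(1))\log N .
\end{equation}

Let $\sigma_0$ be obtained from $\nu$ by adding $JN$ cells of radius $H$ with measure $\Lambda_{u,-l}$, indexed by $(j,i)$ with $1\le j\le J$ and $1\le i\le N$. Since $NH^d\to0$, there is room for them, and $\|\sigma_0-\nu\|\to0$. By Lemma \ref{lem:cone}(a), $\sigma_0$ has type $(u,l)$, with the old cells providing (T3).

For $\mathbf i=(i_1,\dots,i_J)\in\{1,\dots,N\}^J$, obtain $\sigma_{\mathbf i}$ from $\sigma_0$ as follows: for each $j$, multiply the measure of cell $(j,i_j)$ by $1-\tau_j$ on $\B(0,s_j)$. We claim that $\sigma_{\mathbf i}$ has type $(u-\delta,l)$. Condition (T1) is clear. Condition (T2) holds in the old cells, and it holds in the new ones because $(1-\delta/u)(u-lr^\alpha)\ge u-\delta-lr^\alpha$. For $r\ge H$ the old cells provide (T3), since $u+l_0r^\alpha\le u-\delta+lr^\alpha$. For $s_{j-1}<r\le s_j$ the apex of cell $(j,i_j)$ provides it, since
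\[
(1-\tau_j)(u-lr^\alpha)\le(1-\tau_j)(u-ls_{j-1}^\alpha)\le u-\delta+ls_{j-1}^\alpha\le u-\delta+lr^\alpha .
\]

The total mass $w_0$ of $\sigma_0$ tends to $1$. All the $\sigma_{\mathbf i}$ have the same total mass $w_1=w_0-O(\delta H^d)$. So, for large $n$, the measures $\nu_0=\sigma_0/w_0$ and $\nu_{\mathbf i}=\sigma_{\mathbf i}/w_1$ all belong to $V\cap\cQ$. Their standardness constants $u_0=u/w_0$ and $u_1=(u-\delta)/w_1$ tend to $u$, and $u_0-u_1\sim2\gamma\psi_n(u)$. Since $\gamma>c$, the events $G(u_0,n)$ and $G(u_1,n)$ are disjoint for large $n$.

\medskip
\noindent\emph{Step 3: contradiction for $d\le2$.}
We first prove that
\begin{equation}\label{eq:tv}
\Big\|\nu_0^{\otimes n}-N^{-J}\sum_{\mathbf i}\nu_{\mathbf i}^{\otimes n}\Big\|\to0 .
\end{equation}
Put $n'=n/\sqrt\gamma$, and let $\Pi_0$ and $\Pi_{\mathbf i}$ be the laws of Poisson processes with intensities $n'\sigma_0$ and $n'\sigma_{\mathbf i}$. Each process has at least $n$ points with probability tending to one. Given this event, its first $n$ points in a uniformly random order are an i.i.d.\ sample from the normalized intensity. So it suffices to prove the analogue of \eqref{eq:tv} for these laws.

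The density of $N^{-J}\sum_{\mathbf i}\Pi_{\mathbf i}$ with respect to $\Pi_0$ is $\prod_{j\le J}\bar Z_j$, where
\[
\bar Z_j=\frac1N\sum_{i\le N}Z_{ji},\qquad Z_{ji}=e^{n'p_j\tau_j}(1-\tau_j)^{Y_{ji}},
\]
and $Y_{ji}$ counts the points within distance $s_j$ of the centre of cell $(j,i)$. Under $\Pi_0$ the $Y_{ji}$ are independent Poisson variables with means $n'p_j$, and $\E Z_{ji}=1$. Choose $q\in(1,2]$ with $q\sqrt\gamma<1$. Since $\tau_j\to0$, \eqref{eq:snr} gives
\[
\E Z_{ji}^q=\exp\big(n'p_j[(1-\tau_j)^q-1+q\tau_j]\big)\le N^{q(q-1)\sqrt\gamma+o(1)} .
\]
The inequality of von Bahr and Esseen \cite{vBE} states that $\E|\sum_i\eta_i|^q\le2\sum_i\E|\eta_i|^q$ for independent centred variables $\eta_i$ and $1\le q\le2$. It yields
\[
\E|\bar Z_j-1|^q\le2N^{1-q}(1+\E Z_{j1}^q)\to0 .
\]
As $J$ is fixed, $\prod_j\bar Z_j\to1$ in probability. The total variation distance equals $\E(1-\prod_j\bar Z_j)_+$, which therefore tends to $0$. This proves \eqref{eq:tv}.

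By the definition of $\pi_*$ and by \eqref{eq:tv}, each of the disjoint events $G(u_0,n)$ and $G(u_1,n)$ has $\PP_{\nu_0}$-probability at least $\pi_*-o(1)$. Fix $n_0\ge t$. Since $\nu_0\to\nu$, it follows that
\[
\PP_\nu\big(G(u_0,n_0)\cup G(u_1,n_0)\big)\ge2\pi_*-o(1).
\]
As $u_0,u_1\to u$, Fatou's lemma gives $\PP_\nu(G(u,n_0))\ge2\pi_*$. Letting $n_0\to\infty$ contradicts \eqref{eq:pistar}.

\medskip
\noindent\emph{Step 4: construction for $d\ge3$.}
Put $\xi=\sqrt\gamma$ and choose $\phi$ with $\cos\phi-\sin\phi>\xi$. Let $\rho>0$ be small, and put $v=u-(l-l_0)\rho^\alpha$ and $C_1=2^{d+\alpha}(b+Lr_0^\alpha)$. In the rest of the proof $n_k=k!$, so that $\log\log n_k\sim\log k$. Define
\[
\delta_k=2\gamma\psi_{n_k}(v),\qquad \eps_k=\frac{\xi A_{n_k}(v)}{dv},\qquad H_k=\frac{C_1\eps_k}{\delta_k}.
\]
Each of these is a constant times a positive power of $A_{n_k}(v)$. So in each sequence the ratio of a term to the preceding one tends to $0$. By the definition of $A_n$ and by \eqref{eq:env},
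\begin{equation}\label{eq:tip}
n_kv\omega_d\eps_k^d\sim\xi^d\log k,\qquad\qquad
\delta_k\le2lr^\alpha+\xi dv\frac{\eps_k}{r}\quad\text{for all }r>0 .
\end{equation}

Choose $k_0$ such that $\sum_{j\ge k_0}H_j\le\rho$, $v+\delta_{k_0}\le u$, and $\delta_j$ decreases for $j\ge k_0$. Let $\sigma_\infty$ be obtained from $\nu$ by adding:
\begin{itemize}
\item a \emph{main cell}, of radius $2\rho$, with measure $\Lambda_{v,l}$;
\item for each $j\ge k_0$, a cell $j$, of radius $H_j$, with measure $\Lambda_{v+\delta_j,0}$.
\end{itemize}
Their zones fit disjointly in a ball of radius $100\rho$, and $\|\sigma_\infty-\nu\|=O(\rho^d)$.

For large $k$, let $E_k$ be the union of the open ball of radius $\eps_k$ about the centre of the main cell and the open balls of radius $2\delta_kH_j/v$ about the centres of the cells $j>k$. These balls lie in the corresponding holes. We claim that $\sigma_k=\sigma_\infty|_{E_k^c}$ has type $(v+\delta_k,l)$ for large $k$.

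Condition (T1), and (T2) for the old cells, hold because $v+\delta_k\le u$. For the cells $j\le k$, (T2) follows from Lemma \ref{lem:cone}(a), since $\delta_j\ge\delta_k$. For the other cells we use Lemma \ref{lem:cone}(b), noting that $\delta_k\le c_0v$ for large $k$. In the main cell, (T2) is then a consequence of \eqref{eq:tip}. The measure of a cell $j>k$ dominates $\Lambda^{\eps}_{v,0}$ with $\eps=2\delta_kH_j/v$, and has the same support. For $r\le2H_j$ we have $\xi dv\eps/r\ge\xi d\delta_k\ge\delta_k$, which gives (T2) there too.

For (T3) there are three ranges. If $r\le H_k$, use the apex of cell $k$. If $r\ge\rho$, use the old cells, since $u+l_0r^\alpha\le v+lr^\alpha$. If $H_k<r<\rho$, use a point $x\in K$ with $|x|=\eps_k$ in the main cell. For large $k$ we have $\eps_k\le H_k$, and so
\[
\frac{\Lambda^{\eps_k}_{v,l}(\B(x,r))}{\omega_dr^d}
\le(v+lr^\alpha)\Big(1+\frac{\eps_k}{r}\Big)^{d+\alpha}
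\le v+lr^\alpha+C_1\frac{\eps_k}{r}\le v+\delta_k+lr^\alpha .
\]
This proves the claim.

\medskip
\noindent\emph{Step 5: contradiction for $d\ge3$.}
Let $w$ be the total mass of $\sigma_\infty$. Put $\nu_\infty=\sigma_\infty/w$, $p_k=\nu_\infty(E_k)$ and $\nu_k=\nu_\infty(\,\cdot\mid E_k^c)$. Since $\delta_k^d\sum_{j>k}H_j^d=o(\eps_k^d)$, \eqref{eq:apex} and \eqref{eq:tip} give
\[
n_kp_k\sim\frac{\xi^d}{w}\log k .
\]
In particular $p_k=o(\delta_k)$. By Step 4 and Lemma \ref{lem:type},
\[
u_k:=\Ups(\nu_k)=\frac{v+\delta_k}{w(1-p_k)}=\frac vw+(1+o(1))\frac{\delta_k}{w}.
\]

As $\rho\to0$, we have $v\to u$, $w\to1$ and $\nu_\infty\to\nu$. The ratio $\psi_n(v/w)/\psi_n(v)$ is a fixed power of $w$. We can therefore fix $\rho$ so small that
\[
\nu_k\in V\cap\cQ\ \text{ for all large }k,\qquad w>\xi^d,\qquad \frac{\gamma}{w}\,\psi_n(v)>c\,\psi_n(v/w).
\]

Uniformly in $j>k$, we have $u_k-u_j\sim2\gamma\psi_{n_k}(v)/w$ as $k\to\infty$. For large $k$ this exceeds $c\,\psi_{n_k}(u_k)+c\,\psi_{n_k}(u_j)$. The events $G(u_k,n_k)$ and $G(u_j,n_j)$ then impose incompatible conditions on $T_{n_k}$. Hence the events $G(u_k,n_k)$ are pairwise disjoint from some index on.

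On the other hand, $\nu_\infty\ge(1-p_k)\nu_k$. Also $(1-p_k)^{n_k}\ge1/k$ for large $k$, because $\xi^d<w$. Since $\nu_k\in F_t$,
\[
\PP_{\nu_\infty}\big(G(u_k,n_k)\big)\ge(1-p_k)^{n_k}\,\PP_{\nu_k}\big(G(u_k,n_k)\big)\ge\frac1{tk}.
\]
The sum over $k$ diverges, which is impossible for disjoint events.

In every dimension, then, each $F_t$ is closed and has empty interior. By Baire's theorem some $\nu\in\overline\cQ$ lies in no $F_t$, and this measure has the required property.
\end{proof}

\end{document}
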